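# THE APPROXIMATE SUBDIFFERENTIAL CHAIN RULE AND THE RADON–NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

For Lipschitz outer functions and curves whose difference quotients lie in a given closed bounded convex set $C$, we determine the subsets of the line throughout which the two sides of the approximate subdifferential chain rule can be disjoint. They are the empty set if $C$ is compact, the null sets if $C$ is noncompact and has the Radon–Nikodým property, and all sets otherwise. The construction also shows that a separable Banach space fails this property if and only if it carries a Lipschitz, uniformly Gâteaux differentiable function which is not constant on a bi-Lipschitz curve of critical points.

## 0. INTRODUCTION

Jourani and Thibault [13] study Lagrange multipliers for the problem

$$(\mathcal P)\qquad \text{minimise } g(x)\quad\text{subject to } G(x)\in D$$

by passing, under metric regularity, to the minimisation of a composite function $f\circ F$. Their tool is the chain rule

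$$(1)\qquad \partial_A(f\circ F)(x)\subset S(f,F;x):=\bigcup_{y^*\in\partial_Af(F(x))}\partial_A(y^*\circ F)(x).$$

Extending a theorem of Ioffe [10], they prove (1) when $f\colon Y\to\mathbb R$ is Lipschitz and $F\colon X\to Y$ is strongly compactly Lipschitzian. This hypothesis keeps the difference quotients of $F$ in each direction $h$ close to a norm compact set $R(h)$. Related compactness conditions, and their role in the scalarisation of coderivatives, are examined in [9, 11, 16].

These results concern one prescribed point, and it is not hard to make (1) fail at one point when compactness is dropped. One might still expect something to survive at most points. Indeed, all the functions differentiated in (1) are real-valued and Lipschitz, and multipliers require only the weaker inclusion

$$(2)\qquad \partial^-(f\circ F)(x)\subset S(f,F;x)$$

for the Dini subdifferential.

We determine what survives. Take $X=\mathbb R$ and $R(h)=hC$, where $C$ is closed, bounded and convex. For compact $C$, (1) holds everywhere by [13]. We prove the following, writing RNP for the Radon–Nikodým property.

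* If $C$ is not compact, (1) can fail at every point, and its two sides can be disjoint throughout any prescribed null set. If $C$ has the RNP, for instance if it is weakly compact, they meet almost everywhere.
* If $C$ fails the RNP, the left side of (1) can be $\{1\}$ and the right side $\{0\}$ **at every point**. This persists if the right side is formed with Clarke subdifferentials and replaced by its closed convex hull.

Consequently, in every space $Y$ without the RNP the two sides of (1) can be prescribed independently, as the subdifferentials of two arbitrary Lipschitz functions. If such a space is separable, Whitney's phenomenon [17] of a function which is not constant on an arc of critical points occurs in it on a bi-Lipschitz curve, with a Lipschitz and uniformly Gâteaux differentiable function. We also show that an individual Lipschitz curve satisfies (2) almost everywhere for each Lipschitz $f$ exactly when it is differentiable almost everywhere.

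The closest positive results are the almost everywhere chain rules of Ambrosio and Dal Maso [1], Maleva and Preiss [15], and Kolář and Maleva [14]. There the intermediate space has the RNP, and the derivative of the inner mapping appears in the formula. Our results show that the RNP remains necessary for formulas in which that derivative does not appear.

The closest construction known to us is in [2, Proposition 2.10]: a space without the RNP contains a Lipschitz curve which, for some $\varepsilon>0$, has no point of $\varepsilon$-Fréchet differentiability. We need more, namely that *all* difference quotients over short intervals stay a fixed distance from prescribed finite dimensional subspaces. Such a curve is obtained in Proposition 2.3 by rearranging a vector measure. The outer function comes from a variant of McShane's formula with convex penalties, a device used by Di Marino, Gigli and Pratelli [8] to preserve local Lipschitz constants. Other borrowed techniques are credited where they occur.

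## 1. PRELIMINARIES

In what follows $X$ and $Y$ are real Banach spaces, $B_Y$ and $B_Y^*$ are the closed unit balls of $Y$ and $Y^*$, and $B(y,r)$ is a closed ball. For a subspace $M\subset Y$ with annihilator $M^\perp$,

$$d(y,M)=\max\{\langle y^*,y\rangle: y^*\in M^\perp\cap B_Y^*\}.$$

Let $f$ be Lipschitz on $X$. Put $d^-f(x;h)=\liminf_{t\downarrow0}t^{-1}(f(x+th)-f(x))$ and, for a subspace $L$,

$$\partial_L^-f(x)=\{x^*\in X^*:\langle x^*,h\rangle\le d^-f(x;h)\ \text{for all } h\in L\}.$$

The Dini subdifferential is $\partial^-f=\partial^-_Xf$. The approximate subdifferential $\partial_Af(x)$ is the intersection, over all finite dimensional $L$, of the weak-star upper limits of $\partial^-_Lf(u)$ as $u\to x$. It is a nonempty weak-star compact set containing $\partial^-f(x)$, and its weak-star closed convex hull is the Clarke subdifferential $\partial_cf(x)$ (see [10]). The support function of $\partial_cf(x)$ is

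$$f^\circ(x;h)=\limsup_{u\to x,\ t\downarrow0}t^{-1}(f(u+th)-f(u)).$$

A Gâteaux differentiable $f$ is *uniformly Gâteaux differentiable* if, for each $h$, its difference quotients in the direction $h$ converge uniformly in $x$. In that case $\partial_cf(x)=\{f'(x)\}$.

**Theorem 1.1.** [13, Theorem 2.5] *Let $F\colon X\to Y$ be strongly compactly Lipschitzian at $\bar x$. That is, for $x$ near $\bar x$, $h$ near $0$ and small $t>0$,*

$$t^{-1}(F(x+th)-F(x))\in R(h)+\|h\|\,r(x,th)B_Y,$$

*where $R$ is upper semicontinuous with nonempty norm compact values, $R(0)=\{0\}$, and $r(x,h)\to0$ as $(x,h)\to(\bar x,0)$. Then (1) holds at $\bar x$ for every Lipschitz $f$.*

**Lemma 1.2.** *If $F$ and $f$ are Lipschitz and $F$ is Gâteaux differentiable at $x$, then (2) holds at $x$.*

PROOF: Put $T=F'(x)$ and $F_0(u)=F(x)+T(u-x)$. As $f$ is Lipschitz, $f\circ F$ and $f\circ F_0$ have the same lower Dini derivatives at $x$. So every $x^*\in\partial^-(f\circ F)(x)$ belongs to $\partial_A(f\circ F_0)(x)$. By Theorem 1.1, $x^*=y^*\circ T$ for some $y^*\in\partial_Af(F(x))$. Finally $y^*\circ T\in\partial^-(y^*\circ F)(x)\subset\partial_A(y^*\circ F)(x)$. ∎

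DEFINITION 1.3: Let $C\subset Y$ be nonempty, closed, bounded and convex; the letter $C$ always denotes such a set. A mapping $\gamma\colon\mathbb R\to Y$ is a *$C$-curve* if $\gamma(t)-\gamma(s)\in(t-s)C$ whenever $s<t$.

We write $|A|$ for Lebesgue measure and call a Borel set $A$ *positive* if $|A|>0$. By a *measure* we mean a $Y$-valued measure $\mu$ on the Borel subsets of $[0,1]$ with $\|\mu(A)\|\le k|A|$ for some constant $k$. Its range is separable. The density of the scalar measure $y^*\circ\mu$ is denoted by $w(y^*)$, and inequalities for densities are understood almost everywhere. The average range of $\mu$ over a positive set $A$ is

$$\mathcal A(A)=\{\mu(B)/|B|: B\subset A\text{ positive}\}.$$

The set $C$ has the RNP if and only if every measure with $\mathcal A([0,1])\subset C$ has a Bochner density. An equivalent condition is that every $C$-curve be differentiable almost everywhere. The space $Y$ has the RNP when $B_Y$ does. For these facts see [3, Chapter 5] and [5]. We use the following classical criterion, which goes back to Rieffel.

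**Proposition 1.4.** [7, Section V.3] *Suppose that, for every $\varepsilon>0$, every positive set has a positive subset $B$ with $\operatorname{diam}\mathcal A(B)\le\varepsilon$. Then $\mu$ has a Bochner density.*

The next lemma is a quantitative form of the familiar link between densities and compact average ranges.

**Lemma 1.5.** *Let $\mu$ have no Bochner density and let $\kappa>1$. There are a positive set $E$, a point $m\in Y$ and $\rho>0$ such that $\mathcal A(E)\subset B(m,\kappa\rho)$ and*

$(\ast)$ *for each positive $A\subset E$ and each finite dimensional subspace $M$, there is $y^*\in M^\perp\cap B_Y^*$ for which $A\cap\{w(y^*)>\rho\}$ is positive.*

PROOF: Let $\operatorname{rad}(B)$ be the infimum of the radii of balls in $Y$ containing $\mathcal A(B)$. Proposition 1.4 gives a positive set $E_0$ with

$$r:=\inf\{\operatorname{rad}(B):B\subset E_0\text{ positive}\}>0.$$

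Choose $\rho<r<\kappa\rho$ and a positive $E\subset E_0$ with $\operatorname{rad}(E)<\kappa\rho$. This provides $m$.

Suppose $(\ast)$ fails for $A$ and $M$. Then $d(v,M)\le\rho$ for all $v\in\mathcal A(A)$. Since $\mathcal A(A)$ is bounded, it is covered by finitely many closed balls $K_1,\dots,K_p$ of radius less than $r$.

We construct positive sets $A=A_0\supset A_1\supset\dots\supset A_p$ with $\mathcal A(A_i)\cap K_i=\emptyset$. As $\operatorname{rad}(A_{i-1})\ge r$, some positive $B\subset A_{i-1}$ has $\mu(B)/|B|\notin K_i$. Choose $z^*$ with $\langle z^*,\mu(B)\rangle/|B|>\alpha:=\sup_{K_i}z^*$, and put $A_i=B\cap\{w(z^*)>\alpha\}$. This set has the required properties. At the end, $\mathcal A(A_p)$ is a nonempty subset of $\mathcal A(A)$ which misses every $K_i$, a contradiction. ∎

One functional can be made to serve two sets at once.

**Lemma 1.6.** *Assume $(\ast)$. Let $A,B\subset E$ be positive and let $M$ be finite dimensional. There are positive sets $A'\subset A$, $B'\subset B$ and $y^*\in M^\perp\cap B_Y^*$ with $w(y^*)\ge\rho/2$ on $A'\cup B'$.*

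PROOF: By $(\ast)$, choose $a^*\in B_Y^*$, vanishing on $M$ and at $\mu(B)$, such that $A_1=A\cap\{w(a^*)>\rho\}$ is positive. Since $\int_Bw(a^*)=0$, the set $B_1=B\cap\{w(a^*)\ge0\}$ is positive.

Now choose $b^*\in B_Y^*$, vanishing on $M$ and at $\mu(A_1)$, such that $B'=B_1\cap\{w(b^*)>\rho\}$ is positive. As before, $A'=A_1\cap\{w(b^*)\ge0\}$ is positive. Take $y^*=(a^*+b^*)/2$. ∎

## 2. THE MAIN RESULT

DEFINITION 2.1: Let $\gamma\colon\mathbb R\to Y$ and $f\colon Y\to\mathbb R$ be Lipschitz. We say that $f$ is *flat along $\gamma$ at $t$* if $y^*\circ\gamma$ vanishes identically for every $y^*\in\partial_cf(\gamma(t))$.

REMARK. Flatness gives $S(f,\gamma;t)=\{0\}$, and the same holds with $\partial_c$ in place of $\partial_A$. If $f(\gamma(t))=t$ for all $t$, then $\gamma$ is bi-Lipschitz and $\partial_A(f\circ\gamma)\equiv\{1\}$.

A *chain* for a closed separable subspace $Z\subset Y$ is a sequence $\{0\}=M_0\subset M_1\subset\cdots$ of finite dimensional subspaces of $Z$ whose union is dense in $Z$.

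**Proposition 2.2.** *Let $T\subset\mathbb R$ be nonempty, let $\gamma\colon T\to Y$ be Lipschitz and let $(M_n)$ be a chain for $Z$. Let $\delta_0\equiv+\infty$ and let $\delta_n\colon T\to[0,+\infty)$ be continuous for $n\ge1$. Suppose that, for some $\sigma>0$ and all $n\ge0$,*

$$d(\gamma(t)-\gamma(s),M_n)\ge\sigma|t-s|\qquad\text{whenever } s,t\in T,\ |t-s|<\delta_n(s).\tag{2.1}$$

*Then for each $L>1/\sigma$ there is an $L$-Lipschitz function $f$ on $Y$ such that*

(a) *$f(\gamma(t))=t$ for all $t\in T$;*

(b) *$\partial_cf(\gamma(t))\subset Z^\perp$ at each $t\in T$ where all the $\delta_n(t)$ are positive.*

*If $Z=Y$ and the $\delta_n$ are positive constants, $f$ can also be taken uniformly Gâteaux differentiable.*

PROOF: Replacing $\delta_n$ by $\min(\delta_1,\dots,\delta_n,1/n)$, we may assume that $\delta_n$ decreases to zero. Fix $\sigma'\in(1/L,\sigma)$, and put $\theta=L\sigma'-1>0$ and $r_n(s)=(\sigma-\sigma')\delta_{n+1}(s)$. For $s\in T$ define

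$$\varphi_s(y)=s+L\sup_{n\ge0}\big(d(y-\gamma(s),M_n)-r_n(s)\big)^+,\qquad f=\inf_{s\in T}\varphi_s.$$

Each $\varphi_s$ is $L$-Lipschitz and $\varphi_s(\gamma(s))=s$. For $t\in T\setminus\{s\}$, choose $n$ with $\delta_{n+1}(s)\le|t-s|<\delta_n(s)$. By (2.1),

$$\varphi_s(\gamma(t))\ge s+L\sigma'|t-s|\ge t+\theta|t-s|.\tag{2.2}$$

Hence $f$ is finite, is $L$-Lipschitz and satisfies (a).

Let $t$ be as in (b) and fix $n$. We claim that, for some $\eta_n>0$,

$$f(y)=f(y')\qquad\text{whenever } y,y'\in B(\gamma(t),\eta_n),\ y-y'\in M_n.\tag{2.3}$$

For $y\in B(\gamma(t),\eta)$ we have $\varphi_t(y)\le t+L\eta$, while (2.2) gives $\varphi_s(y)\ge t+\theta|t-s|-L\eta$. On this ball, the infimum defining $f$ may therefore be restricted to

$$T_\eta=\{s\in T:|s-t|\le2L\eta/\theta\}.$$

For such $y$ and $s$ we have $\|y-\gamma(s)\|\le K\eta$, where $K=1+2L\operatorname{Lip}(\gamma)/\theta$. Since $r_n$ is continuous and $r_n(t)>0$, we can take $\eta$ so small that $K\eta\le r_n(s)$ on $T_\eta$. The terms of index at most $n$ in the definition of $\varphi_s(y)$ then vanish. The other terms are invariant under translation by $M_n$. This proves (2.3).

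It follows that $f^\circ(\gamma(t);v)=0$ for all $v\in\bigcup_nM_n$, which gives (b).

For the last assertion we use convolution in countably many directions, as in [12]. When the $\delta_n$ are positive constants, $\eta_n$ can be chosen independently of $t$. Choose $e_i\in M_i\cap B_Y$, $i\ge1$, spanning $\bigcup_nM_n$ (some may be zero). Choose $a_i>0$ with $2\sum_{j\ge i}a_j\le\eta_i$ for every $i$. If $|\xi_j|\le2a_j$ for all $j$, then (2.3) shows that $f(\gamma(t)+\sum_{j\ge i}\xi_je_j)$ does not depend on $i$. Letting $i\to\infty$, we obtain

$$f\Big(\gamma(t)+\sum_{j\ge1}\xi_je_j\Big)=t.\tag{2.4}$$

Now let the $\xi_j$ be independent random variables, uniformly distributed on $[-a_j,a_j]$, and set $\tilde f(y)=\mathbb E f(y+\sum_j\xi_je_j)$. This function is $L$-Lipschitz. Its derivative in the direction $e_i$ is

$$\frac1{2a_i}\,\mathbb E\Big[f\Big(y+a_ie_i+\sum_{j\ne i}\xi_je_j\Big)-f\Big(y-a_ie_i+\sum_{j\ne i}\xi_je_j\Big)\Big],$$

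which is Lipschitz in $y$. So for $v$ in the span of the $e_i$, the difference quotients of $\tilde f$ in the direction $v$ converge uniformly in $y$ to a limit which is linear in $v$. By density and the Lipschitz property, this extends to all $v\in Y$. Finally, (2.4) gives $\tilde f(\gamma(t)+\tau e_i)=t$ for $|\tau|\le a_i$. Thus $\tilde f(\gamma(t))=t$ and $\tilde f'(\gamma(t))=0$. ∎

EXAMPLE: In the real space $\mathbb R\oplus_\infty c_0(\mathbb C)$, the curve $\gamma(t)=(t,(e^{int}/n)_{n\ge1})$ satisfies (2.1) for the coordinate chain, any $\sigma<1$ and suitable positive constants $\delta_n$.

The next proposition produces a curve of this kind from any measure without a density.

**Proposition 2.3.** *Let $\mu$, $E$ and $\rho$ satisfy $(\ast)$, and let $(M_n)$ be a chain. There is $\gamma\colon\mathbb R\to Y$, with $\gamma(0)=0$ and all difference quotients in $\operatorname{co}\mathcal A(E)$, which satisfies (2.1) on $\mathbb R$ with $\sigma=\rho/2$ and positive constants $\delta_n$.*

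PROOF: Call a Borel set $A\subset E$ *$n$-good* if some $y^*\in M_n^\perp\cap B_Y^*$ satisfies $w(y^*)\ge\rho/2$ on $A$. Subsets of $n$-good sets are $n$-good.

(1) *Reduction.* Condition $(\ast)$ passes to positive subsets of $E$, so we may assume that $E$ is $0$-good. For $n\ge1$, a maximal disjoint family of positive $n$-good sets is countable, and by $(\ast)$ it covers almost all of $E$. Finitely many of its members therefore cover $E$ up to measure $2^{-n-1}|E|$. After removing all these exceptional sets, we may assume that $E$ is a finite union of $n$-good sets for every $n$. Put $\ell=|E|>0$.

(2) *Ordered partitions.* We construct finite ordered partitions $\mathcal P_n=(A^n_1,\dots,A^n_{p_n})$ of $E$ into positive sets, with $\mathcal P_0=(E)$, such that for $n\ge1$:

(i) $\mathcal P_n$ arises from $\mathcal P_{n-1}$ by replacing each member with a string of sets partitioning it;

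(ii) $|A_i^n|\le1/n$ for all $i$;

(iii) $A^n_i\cup A^n_{i+1}$ is $n$-good for all $i$, the indices being read cyclically.

Given $\mathcal P_{n-1}$, cut each member into finitely many positive $n$-good sets of measure at most $1/n$. This gives an ordered refinement $(D_1,\dots,D_q)$. Split each $D_i$ into three positive sets $D_i^-$, $D_i^0$, $D_i^+$. For each $i$, read cyclically, Lemma 1.6 gives positive sets $V_i\subset D_i^+$ and $U_{i+1}\subset D_{i+1}^-$ whose union is $n$-good. Replace $D_i$ by the string

$$U_i,\qquad D_i\setminus(U_i\cup V_i),\qquad V_i.$$

Two consecutive members of the resulting partition either lie in one $D_i$ or form a pair $V_i,U_{i+1}$. So (i)–(iii) hold.

(3) *The curve.* By (i), the initial unions $A^n_1\cup\dots\cup A^n_i$ form a countable family which is totally ordered by inclusion. By (ii), their measures are dense in $[0,\ell]$. For $t\in[0,\ell]$, let $E(t)$ be the union of those of measure at most $t$. Then $E(t)$ increases from $\emptyset$ to $E$, and $|E(t)|=t$. Define

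$$\gamma(t+j\ell)=\mu(E(t))+j\mu(E)\qquad(0\le t\le\ell,\ j\in\mathbb Z).$$

Let $s<t$. Cutting $[s,t]$ at the multiples of $\ell$, we get a finite sum

$$\gamma(t)-\gamma(s)=\sum_j\mu(B_j),\qquad B_j\subset E,\quad\sum_j|B_j|=t-s,$$

in which each $B_j$ has the form $E(b)\setminus E(a)$. So the difference quotients lie in $\operatorname{co}\mathcal A(E)$. Moreover, if all the $B_j$ lie in one $n$-good set, applying the corresponding functional gives

$$d(\gamma(t)-\gamma(s),M_n)\ge(\rho/2)(t-s).$$

For $n=0$ this is always the case, because $E$ is $0$-good. For $n\ge1$ put $\delta_n=\min_i|A_i^n|$. The points $|A^n_1\cup\dots\cup A^n_i|+j\ell$ divide $\mathbb R$ into intervals of length at least $\delta_n$. If $t-s<\delta_n$, then $[s,t]$ lies in the union of two adjacent intervals. All the $B_j$ then lie in one of the sets in (iii). ∎

**Proposition 2.4.** *If $C$ fails the RNP, there are a $C$-curve $\gamma$ and a Lipschitz function $f$ such that, at every $t\in\mathbb R$, $f(\gamma(t))=t$ and $f$ is flat along $\gamma$. If $C=B_Y$, the Lipschitz constant of $f$ can be made at most $2+\varepsilon$ for any given $\varepsilon>0$. If $Y$ is separable, $f$ can at the same time be taken uniformly Gâteaux differentiable, with $f'(\gamma(t))=0$ for all $t$.*

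PROOF: Take a measure $\mu$ with average range in $C$ and no Bochner density, and apply Lemma 1.5. Let $Z$ be a closed separable subspace containing $m$ and the range of $\mu$, with $Z=Y$ if $Y$ is separable. Apply Proposition 2.3 to a chain for $Z$, and then Proposition 2.2. The resulting $C$-curve takes its values in $Z$, so (b) gives flatness.

When $C=B_Y$, use instead the measure $A\mapsto(\mu(A)-|A|m)/(\kappa\rho)$. Its average range over $E$ lies in $B_Y$. Applying $(\ast)$ for $\mu$ to $M+\mathbb Rm$ shows that the new measure satisfies $(\ast)$ with the constant $1/\kappa$. Any $L>2\kappa$ is then admissible in Proposition 2.2, and $\kappa>1$ is arbitrary. ∎

The next two propositions assume only that $C$ is not compact, and they share the following data. By rescaling, assume $C\subset B_Y$. Choose a closed separable subspace $Z$ such that $C_0=C\cap Z$ is not compact. As $C_0$ is bounded but not totally bounded, there is $\rho\in(0,1)$ such that, for every finite dimensional subspace $M$, some $v\in C_0$ has $d(v,M)>\rho$. By induction we obtain a chain $(M_n)$ for $Z$ and vectors

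$$v_n\in C_0\cap M_{n+1}\quad\text{with}\quad d(v_n,M_n)>\rho\qquad(n\ge0).\tag{2.5}$$

The nested open sets in the next proof are a classical means of producing nondifferentiability on a null set (compare [18]).

**Proposition 2.5.** *Let $C$ be noncompact and let $N\subset\mathbb R$ be null. There are a $C$-curve $\gamma$ with $\gamma(0)=0$ and a Lipschitz function $f$ such that $f(\gamma(t))=t$ for all $t\in\mathbb R$ and $f$ is flat along $\gamma$ at every $t\in N$.*

PROOF: Put $\theta=\rho^2/12$. We choose open sets $\mathbb R=O_0\supset O_1\supset\dots\supset N$ such that, for $n\ge1$, $|O_n|\le2^{-n}$ and

$$|I\cap O_{n+1}|\le\theta|I|\qquad\text{for every compact interval } I\not\subset O_n.\tag{2.6}$$

To pass from $O_n$ to $O_{n+1}$, consider the Radon measure $\nu=dt/d(t,\mathbb R\setminus O_n)$ on $O_n$. It vanishes on $N$, so by outer regularity we can arrange that $\nu(O_{n+1})\le\theta$. If $I\not\subset O_n$, then $d(t,\mathbb R\setminus O_n)\le|I|$ on $I$, and (2.6) follows.

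Let $v(t)=v_n$ on $O_n\setminus O_{n+1}$. This defines $v$ almost everywhere, and $\gamma(t)=\int_0^tv$ is a $C$-curve with values in $Z$.

Let $I=[s,t]\subset O_n$ with $s<t$, and let $k\ge n$ be the largest index with $I\subset O_k$. By (2.6), $|I\cap O_{k+2}|\le\theta|I|$. Hence

$$q:=\frac{\gamma(t)-\gamma(s)}{t-s}=av_k+bv_{k+1}+z,\qquad a,b\ge0,\quad a+b\ge1-\theta,\quad\|z\|\le\theta.$$

Put $\Delta=d(av_k+bv_{k+1},M_k)$. From (2.5) we get $\Delta\ge b\rho$ and $\Delta\ge a\rho-b$. Therefore $a+b\le3\Delta/\rho^2$, so $\Delta\ge\rho^2/4$, and

$$d(q,M_n)\ge d(q,M_k)\ge\Delta-\theta\ge\rho^2/6.$$

Thus (2.1) holds with $\sigma=\rho^2/6$ and $\delta_n(s)=d(s,\mathbb R\setminus O_n)$. These functions are all positive on $N$, and Proposition 2.2 applies. ∎

The inclusion (1) itself need not hold anywhere. The category argument below is modelled on that of Borwein and Wang [4].

**Proposition 2.6.** *If $C$ is not compact, there are a $C$-curve $\gamma$ and a Lipschitz function $f$ with $1\in\partial_A(f\circ\gamma)(t)\setminus S(f,\gamma;t)$ for every $t\in\mathbb R$.*

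PROOF: By (2.5), for $n\ge1$ there is $e_n^*\in M_n^\perp$ with $\|e_n^*\|\le1/\rho$ and $\sup_{C_0}|e_n^*|=n/(n+1)$. The continuous seminorm $p(y)=\sup_n|\langle e_n^*,y\rangle|$ satisfies $\sup_{C_0}p=1$.

Suppose $|y^*|\le p$. The operator $z\mapsto(\langle e_n^*,z\rangle)_n$ maps $Z$ into $c_0$. By the Hahn–Banach theorem, $y^*=\sum_n\beta_ne_n^*$ on $Z$ with $\sum_n|\beta_n|\le1$. Consequently

$$\sup_{C_0}y^*\le\sum_n|\beta_n|\frac n{n+1}<1.\tag{2.7}$$

Let $\mathcal M$ be the set of pairs $(\gamma,f)$ in which $\gamma$ is a $C_0$-curve and $|f(y)-f(y')|\le p(y-y')$ for all $y,y'$. It is complete for the uniform distance truncated at $1$. By (2.7), every such pair satisfies $S(f,\gamma;t)\subset(-\infty,1)$ for all $t$.

For an open interval $I$ with rational endpoints and $j\ge1$, let $\mathcal U_{I,j}$ consist of the pairs for which $f\circ\gamma$ has a difference quotient greater than $1-1/j$ within $I$. This set is open.

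To see that it is dense, take $(\gamma,f)\in\mathcal M$, $a\in I$ and $v\in C_0$ with $p(v)>1-1/j$. For small $\tau>0$, let $\gamma_\tau$ be the $C_0$-curve which equals $\gamma$ up to $a$, has derivative $v$ on $(a,a+\tau)$, and differs from $\gamma$ by a constant afterwards. With $b=\gamma(a)$, put

$$f_\tau(y)=\min\{f(y),\ f(b)-2\tau+p(y-b)\}.$$

Then $(\gamma_\tau,f_\tau)\in\mathcal M$, and each component has moved by at most $2\tau$. The second term attains the minimum whenever $p(y-b)\le\tau$. So the difference quotient of $f_\tau\circ\gamma_\tau$ over $[a,a+\tau]$ is $p(v)$, which proves density.

By Baire's theorem some pair belongs to all the $\mathcal U_{I,j}$. For it, $u=f\circ\gamma$ is $1$-Lipschitz and $u^\circ(t;1)=1$ everywhere. Hence $\max\partial_Au(t)=\max\partial_cu(t)=1$. ∎

**Theorem 2.7.** *Let $C$ be a nonempty closed bounded convex subset of a Banach space $Y$, and let $N\subset\mathbb R$ be nonempty. The following are equivalent:*

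(i) *there are a $C$-curve $\gamma$ and a Lipschitz function $f$ such that $f\circ\gamma$ is the identity of $\mathbb R$ and $f$ is flat along $\gamma$ at every point of $N$;*

(ii) *there are a $C$-curve $\gamma$ and a Lipschitz function $f$ such that*

$$\partial_A(f\circ\gamma)(t)\cap S(f,\gamma;t)=\emptyset\qquad\text{for every } t\in N;$$

(iii) *either $C$ fails the RNP, or $C$ is not compact and $N$ is null.*

PROOF: Propositions 2.4 and 2.5 show that (iii) implies (i). The remark after Definition 2.1 shows that (i) implies (ii).

Assume (ii). If $C$ were compact, Theorem 1.1 with $R(h)=hC$ and $r=0$ would place the nonempty set $\partial_A(f\circ\gamma)(t)$ inside $S(f,\gamma;t)$ for every $t$. So $C$ is not compact. If $C$ has the RNP, both $\gamma$ and $f\circ\gamma$ are differentiable at almost every $t$. At such a point, Lemma 1.2 shows that $(f\circ\gamma)'(t)$ belongs to both sets in (ii). Hence $N$ is null. ∎

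There is a corresponding statement for each individual curve.

**Theorem 2.8.** *A Lipschitz mapping $\gamma\colon\mathbb R\to Y$ is differentiable almost everywhere if and only if, for each Lipschitz $f$, one has $\partial^-(f\circ\gamma)(t)\subset S(f,\gamma;t)$ for almost every $t$.*

PROOF: One direction is Lemma 1.2. For the other, suppose after a translation that $\gamma$ is not differentiable almost everywhere on $[0,1]$. The measure determined by $\mu((s,t])=\gamma(t)-\gamma(s)$ then has no Bochner density. Take $E$ and $\rho$ from Lemma 1.5, and a chain $(M_n)$ for the closed span of $\gamma(\mathbb R)$.

Here $w(y^*)=(y^*\circ\gamma)'$. Fix $n\ge0$. By $(\ast)$ and a countable exhaustion, almost every $s\in E$ admits $y^*\in M_n^\perp\cap B_Y^*$ with $(y^*\circ\gamma)'(s)>\rho$. So the closed sets

$$K_{n,j}=\{s:\ d(\gamma(t)-\gamma(s),M_n)\ge\rho|t-s|\ \text{ whenever } |t-s|<1/j\},$$

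which increase with $j$, cover almost all of $E$. Choose $j_n$ with $|E\setminus K_{n,j_n}|<2^{-n-2}|E|$, and then a positive set $T\subset\bigcap_nK_{n,j_n}$ of diameter less than $1/j_0$.

Proposition 2.2 applies on $T$ with $\delta_n=1/j_n$ for $n\ge1$. It gives a Lipschitz $f$ with $f(\gamma(t))=t$ and $S(f,\gamma;t)=\{0\}$ on $T$. But $(f\circ\gamma)'=1$ almost everywhere on $T$. ∎

**Corollary 2.9.** *Let $X\neq\{0\}$ be separable. The following are equivalent:*

(i) *$Y$ fails the RNP;*

(ii) *for all Lipschitz functions $g,h$ on $X$, there are Lipschitz $F\colon X\to Y$ and $f\colon Y\to\mathbb R$ with $f\circ F=g$ and $S(f,F;x)=\partial_Ah(x)$ for every $x$;*

(iii) *for some Lipschitz $F$ and $f$, the two sides of (1) are disjoint at every point of $X$.*

*The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) do not require $X$ to be separable. If $Y$ is separable, (i) is also equivalent to*

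(iv) *some Lipschitz, uniformly Gâteaux differentiable function on $Y$ is not constant on a bi-Lipschitz curve along which its derivative is the zero functional.*

PROOF: Assume (i) and write $Y=\mathbb Re\oplus H$ with $H$ a closed hyperplane. Then $H$ fails the RNP, and Proposition 2.4 gives a pair $(\gamma,f_0)$ in $H$. Put

$$F(x)=h(x)e+\gamma(g(x)-h(x)),\qquad f(se+z)=s+f_0(z)\quad(z\in H).$$

Then $f\circ F=g$. Each $y^*\in\partial_cf(F(x))$ takes the value $1$ at $e$ and vanishes on $\gamma(\mathbb R)$. Hence $y^*\circ F=h$, which proves (ii). Taking $h=0$ and $g\in X^*\setminus\{0\}$ in (ii) gives (iii).

If $Y$ has the RNP and $X$ is separable, the Lipschitz mapping $(F,f\circ F)\colon X\to Y\times\mathbb R$ has a point of Gâteaux differentiability [3, Theorem 6.42]. By Lemma 1.2 the two sides of (1) meet there. So (iii) implies (i).

For separable $Y$, Proposition 2.4 shows that (i) implies (iv). Conversely, let $Y$ have the RNP, and let $f$ be Lipschitz with zero Gâteaux derivative along a Lipschitz curve $\gamma$. Then $(f\circ\gamma)'=0$ wherever $\gamma$ is differentiable, so $f\circ\gamma$ is constant. ∎

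REMARKS.

(1) Gâteaux cannot be replaced by Fréchet in (iv), since a zero Fréchet derivative at $\gamma(t)$ forces $(f\circ\gamma)'(t)=0$. We do not know whether the constant $2$ in Proposition 2.4 is optimal.

(2) Separability of $X$ is needed for (iii) $\Rightarrow$ (i). Let $(\gamma,f_0)$ be given by Proposition 2.5 in $\ell_1$, with $N=\{0\}$. For uncountable $\Gamma$, take $X=\ell_1(\Gamma)$ and $Y=\ell_1(\Gamma;\ell_1)$, which has the RNP. Put $F(x)=(\gamma(x_\alpha))_\alpha$ and $f(y)=\sum_\alpha f_0(y_\alpha)$, so that $f(F(x))=\sum_\alpha x_\alpha$. Every $x$ has a coordinate $x_\alpha=0$. For $y^*\in\partial_cf(F(x))$, the component $y_\alpha^*$ lies in $\partial_cf_0(0)$, so $y^*\circ F$ does not depend on that coordinate. Thus every element of $S(f,F;x)$ vanishes at the unit vector $e_\alpha$, whereas the derivative of $f\circ F$ takes the value $1$ there.

We end by returning to problem $(\mathcal P)$. Below, $N_c$ denotes the Clarke normal cone.

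**Corollary 2.10.** *Let $Y$ fail the RNP. There are a Lipschitz mapping $G\colon\mathbb R^2\to Y$, a closed set $D\subset Y$ and a linear function $g$ on $\mathbb R^2$ with the following properties.*

(a) *The feasible set of $(\mathcal P)$ is a half-plane, and the solutions form its boundary line.*

(b) *The constraint is globally metrically regular: for some $a>0$ and all $x\in\mathbb R^2$, $y\in Y$,*

$$d(x,G^{-1}(D-y))\le a\,d(G(x)+y,D).$$

(c) *At no solution $x$ is there a nonzero pair $(\lambda,y^*)\in\mathbb R_+\times N_c(D;G(x))$ with $0\in\partial_c(\lambda g+y^*\circ G)(x)$.*

PROOF: Take $e$, $H$, $\gamma$ and $f_0$ as in the preceding proof. Put $\psi(se+z)=f_0(z)-s$ for $z\in H$, and

$$D=\{\psi\le0\},\qquad G(t,s)=se+\gamma(t),\qquad g(t,s)=s-t.$$

Since $\psi(G(t,s))=t-s$, (a) holds. Increasing the second coordinate of $x$ by $\psi(G(x)+y)^+$ moves $x$ into $G^{-1}(D-y)$. This amount is at most $\operatorname{Lip}(\psi)\,d(G(x)+y,D)$, which gives (b).

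The set $D$ is the epigraph of the Lipschitz function $f_0$. Its Clarke normal cone at the boundary point $G(t,t)$ is therefore $\mathbb R_+\partial_c\psi(G(t,t))$ (see [6, Section 2.4]). If $y^*\in\beta\,\partial_c\psi(G(t,t))$ with $\beta\ge0$, flatness shows that $\lambda g+y^*\circ G$ is linear, with gradient $(-\lambda,\lambda-\beta)$. This gradient vanishes only if $\lambda=\beta=0$, and then $y^*=0$. ∎
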